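# A short proof of Geman's theorem on sieve estimation of the drift of a diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a recurrent one-dimensional diffusion with Lipschitz drift and constant diffusion coefficient. Geman proved that the drift is estimated consistently on a compact interval, almost surely in $L^2$, by maximizing the likelihood over slowly growing $\ell^1$ balls in a uniformly bounded system of functions with dense span. We give a short proof of the full theorem, null recurrent case included, from Itô's formula and the exponential martingale inequality. The proof also gives an error bound and weakens the restriction on the dimension of the sieve.

## 1. INTRODUCTION

Suppose that one path of the diffusion

$$dx_t=g(x_t)\,dt+\sigma\,dw_t \tag{1.1}$$

is observed up to time $t$, and that the drift $g$ is to be recovered. Here $w$ is a standard Brownian motion, and $\sigma>0$ and $x_0$ are constants. Grenander's method of sieves [7] maximizes the likelihood over a set of candidate drifts that grows with the data. Improving on Geman and Hwang [5], Geman [4] proved that such an estimator is strongly consistent on a fixed interval whenever $g$ is Lipschitz and the process is recurrent. No ergodicity is assumed.

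The proof in [4], the only one known to us, cuts the path at its entrances to the interval and conditions on the two-state Markov chain of entrance points. It then establishes exponential moment bounds for the pieces and deviation bounds for the transition counts of the chain. Finally it covers the sieve by a net and controls the oscillation of the likelihood on each cell. Two observations replace all of these steps.

1. The error in the log-likelihood is a quadratic polynomial in the coordinates of the candidate drift. Since the sieve is an $\ell^1$ ball, it is enough to bound the largest coefficient of this polynomial.
2. Up to a bounded term, every coefficient is a martingale whose quadratic variation is at most a constant times the time spent in the interval. The excursions outside the interval, however long, therefore need no estimate.

Both devices have a history. The first is the argument of Greenshtein and Ritov [6] for regression with independent observations; see also Juditsky and Nemirovski [8] and Chatterjee [2]. The second is martingale approximation through the Poisson equation, as in Papanicolaou, Stroock and Varadhan [12]. Aeckerle-Willems and Strauch [1] combine it with chaining to obtain uniform concentration for ergodic diffusions. The occupation time serves as the sample size in Delattre, Hoffmann and Kessler [3]. For general recurrent processes, related estimates were obtained by Loukianova and Loukianov [11], using local times and an entropy inequality, and by Löcherbach and Loukianova [10], using regeneration.

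The contribution here is to show that the two observations suffice for Geman's theorem. No result of these papers is used, and the proof needs no net, chaining, local time or ergodic theorem.

## 2. STATEMENT OF MAIN RESULT

The assumptions and the estimator are those of [4].

**A1.** There is a constant $L$ with $|g(x)-g(y)|\le L|x-y|$ for all real $x,y$.

**A2.** With $p(x)=\exp\{2\sigma^{-2}\int_0^x g(y)\,dy\}$, the integral $\int_0^x dy/p(y)$ tends to $\pm\infty$ as $x\to\pm\infty$.

Fix an interval $J=[\lambda_1,\lambda_2]$ with $\lambda_1<\lambda_2$, and let $I$ be its indicator. Let $\psi_1,\psi_2,\dots$ be real Borel functions on $J$, extended by zero, such that

- **(a)** $|\psi_j|\le1$ for all $j$;
- **(b)** each continuous $f$ on $J$ with $f(\lambda_1)=f(\lambda_2)$ is a uniform limit of linear combinations of the $\psi_j$.

Given constants $k_1,k_2>0$ and positive integers $m_t$, which may depend on the path, the sieve is¹

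$$S_t=\Big\{\sum_{j=1}^{m_t}a_j\psi_j:\ \sum_{j=1}^{m_t}|a_j|\le k_1(\log m_t)^{k_2}\Big\}.$$

The likelihood of $\alpha\in S_t$ is

$$f_t(\alpha)=\exp\Big\{\int_0^t\alpha(x_s)\,dx_s-\frac12\int_0^t\alpha(x_s)^2\,ds\Big\}, \tag{2.1}$$

where the stochastic integral is extended from the $\psi_j$ to their span by linearity. Let $M_t$ be the set of maximizers of $f_t$ on $S_t$. It is nonempty by compactness.

The time spent in $J$ and the normalized occupation measure are

$$T=T_t=\int_0^t I(x_s)\,ds,\qquad \mu_t(h)=\frac1{T_t}\int_0^t I(x_s)h(x_s)\,ds .$$

Let $\mu$ be the probability measure on $J$ with density proportional to $p$. Write $\mu(h)=\int_J h\,d\mu$ and $\|h\|^2=\mu(h^2)$. In [4] the measure $\mu$ is defined as the limit of $\mu_t$. The next statement shows that the two definitions agree.

**Proposition.** *Under A1 and A2, for every Borel set $A\subset J$, $\mu_t(A)\to\mu(A)$ almost surely.*

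**Theorem** (Geman [4]). *Assume A1 and A2. Suppose that $m_t$ increases to infinity and that $m_t\le k_3T_t^{1-\delta}$ for some constants $k_3,\delta>0$. Then, as $t\to\infty$,*

$$\sup_{\alpha\in M_t}\|\alpha-g\|^2\to0\quad\text{almost surely.}$$

The proof gives more. Under A1 and A2, and with no growth condition on $m_t$, almost surely for all large $t$,

$$\sup_{\alpha\in M_t}\|\alpha-g\|^2\le\inf_{\beta\in S_t}\|\beta-g\|^2+C\,\frac{(\log(m_tT_t))^{2k_2+1/2}}{\sqrt{T_t}}, \tag{2.2}$$

where $C$ depends only on $g,\sigma,J$ and $k_1$. Consequently the conclusion of the Theorem holds whenever, almost surely, $m_t\to\infty$ and $(\log m_t)^{4k_2+1}=o(T_t)$.

¹ Complex systems, such as the trigonometric exponentials, are also covered. In that case $S_t$ and (b) refer to the real-valued combinations, and the two lemmas below are applied to real and imaginary parts.

## 3. PROOF OF THE THEOREM

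We use three textbook facts, all in Karatzas and Shreve [9].

- **(F1)** Under A1, equation (1.1) has a unique solution, which is a strong Markov process. Under A2 it almost surely visits every level at arbitrarily late times (Chapter 5, especially Proposition 5.5.22).
- **(F2)** Itô's formula holds for functions with a locally absolutely continuous first derivative (Problem 3.7.3).
- **(F3)** If $N$ is a continuous local martingale with $N_0=0$, then $\exp(N-\frac12\langle N\rangle)$ is a positive supermartingale starting at $1$. Hence $N_t-\frac12\langle N\rangle_t$ ever reaches a level $r>0$ with probability at most $e^{-r}$.

Note first that $T_t\to\infty$ almost surely. Indeed, by (F1) the path makes infinitely many successive trips from the midpoint of $J$ to its boundary, and their durations are positive, independent and identically distributed.

Put

$$W_t(h)=\int_0^t h(x_s)\,dw_s,\qquad \varepsilon_t(k)=\sqrt{\frac{\log(kT_t)}{T_t}} .$$

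In both lemmas, $h_1,h_2,\dots$ is any fixed sequence of Borel functions with $|h_k|\le I$.

**Lemma 1.** *Almost surely, for all large $t$,*

$$|W_t(h_k)|\le4\,T_t\,\varepsilon_t(k)\quad\text{for every }k\ge1 .$$

**Lemma 2.** *There is a constant $C_1=C_1(g,\sigma,J)$ such that almost surely, for all large $t$,*

$$|\mu_t(h_k)-\mu(h_k)|\le C_1\,\varepsilon_t(k)\quad\text{for every }k\ge1 .$$

The lemmas are proved at the end. The Proposition is Lemma 2 with every $h_k$ equal to the indicator of $A$.

**Proof of the Theorem.** Write $m=m_t$ and $R=k_1(\log m)^{k_2}$, and take $t$ so large that $T\ge3$. Substituting (1.1) in (2.1) shows that $M_t$ is the set of minimizers on $S_t$ of

$$Q_t(\alpha):=\mu_t(g^2)-\frac2T\log f_t(\alpha)=\mu_t\big((\alpha-g)^2\big)-\frac{2\sigma}T\,W_t(\alpha).$$

Let $G=1+\max_J|g|$, $\psi_0=gI/G$ and $a_0=-G$. For $\alpha=\sum_{j=1}^m a_j\psi_j\in S_t$ we have $\alpha-g=\sum_{j=0}^m a_j\psi_j$ on $J$, and so

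$$Q_t(\alpha)-\|\alpha-g\|^2=\sum_{i,j=0}^m a_ia_j\,(\mu_t-\mu)(\psi_i\psi_j)-\frac{2\sigma}T\sum_{j=1}^m a_jW_t(\psi_j). \tag{3.1}$$

Apply Lemma 1 to the sequence $\psi_1,\psi_2,\dots$, and Lemma 2 to the sequence of all products $\psi_i\psi_j$, $i,j\ge0$, listed in order of increasing $\max(i,j)$. The lemmas hold for all indices at once, so it does not matter that $m$ is random. The products in (3.1) occupy the first $(m+1)^2$ places of the list, and $\varepsilon_t((m+1)^2)\le2\varepsilon_t(m)$ because $(m+1)^2T\le(mT)^3$. Hence almost surely, for all large $t$,

$$\Delta_t:=\sup_{\alpha\in S_t}\big|Q_t(\alpha)-\|\alpha-g\|^2\big|\le\big[2C_1(G+R)^2+8\sigma R\big]\,\varepsilon_t(m).$$

For $\alpha\in M_t$ and $\beta\in S_t$,

$$\|\alpha-g\|^2\le Q_t(\alpha)+\Delta_t\le Q_t(\beta)+\Delta_t\le\|\beta-g\|^2+2\Delta_t .$$

Since $R\le k_1(\log(mT))^{k_2}$ and $\log(mT)\ge1$, this proves (2.2).

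The last term of (2.2) tends to zero, because the growth condition gives $\log(mT)=O(\log T)$. The infimum in (2.2) also tends to zero. Indeed, $\mu$ has a density, so the continuous functions vanishing at $\lambda_1$ and $\lambda_2$ are dense in $L^2(\mu)$. By (b), so is the span of $\psi_1,\psi_2,\dots$. Each fixed member of this span lies in $S_t$ for all large $t$, because $m_t\to\infty$. ∎

**Proof of Lemma 1.** For integers $k\ge1$ and $n\ge2$, put $b=2\sqrt{n\log(kn)}$. Let $E_{k,n}$ be the event that $|W_t(h_k)|\ge b$ at some time $t$ with $T_t\le n$. We have $\langle W(h_k)\rangle_t\le T_t$, so at such a time one of the two martingales $N=\pm(b/n)W(h_k)$ satisfies

$$N_t-\tfrac12\langle N\rangle_t\ge\frac{b^2}{n}-\frac{b^2}{2n}=2\log(kn).$$

By (F3), $P(E_{k,n})\le2(kn)^{-2}$. This is summable over all pairs $(k,n)$, so by the Borel–Cantelli lemma almost surely only finitely many $E_{k,n}$ occur. Take $n=\lceil T_t\rceil$. For large $t$, no $E_{k,n}$ with this $n$ occurs, and $n\le2T\le T^2$. Therefore, for every $k$,

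$$|W_t(h_k)|\le2\sqrt{n\log(kn)}\le4\sqrt{T\log(kT)}.\qquad∎$$

**Proof of Lemma 2.** Put $\bar h_k=h_k-\mu(h_k)I$ and

$$v_k(x)=\frac2{\sigma^2p(x)}\int_{\lambda_1}^x\bar h_k(y)\,p(y)\,dy .$$

The integrand vanishes outside $J$ and, by the definition of $\mu$, has integral zero over $J$. Thus $v_k$ *vanishes on both sides of $J$*. In fact

$$|v_k|\le KI,\qquad\text{where } K=\frac{4\int_Jp(y)\,dy}{\sigma^2\min_Jp}.$$

Since $p'=2\sigma^{-2}gp$, we have $\frac12\sigma^2v_k'+gv_k=\bar h_k$ almost everywhere. Itô's formula (F2), applied to a primitive of $v_k$, now gives almost surely, for all $t$ and $k$,

$$\int_0^t\bar h_k(x_s)\,ds=\int_{x_0}^{x_t}v_k(y)\,dy-\sigma W_t(v_k).$$

The left side is $T\,(\mu_t(h_k)-\mu(h_k))$. The first term on the right is at most $K(\lambda_2-\lambda_1)$ in absolute value. The second is bounded by applying Lemma 1 to the sequence $v_k/K$. Divide by $T$ and use $1/T\le\varepsilon_t(k)$ for $T\ge3$. The lemma follows with $C_1=K(\lambda_2-\lambda_1+4\sigma)$. ∎
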